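# REMO: Memory-Efficient Acceleration with Reversible Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Module-wise optimizers such as MISA save memory by updating a small part of the weights at a time and then discarding the optimizer state. Their known rates are those of unaccelerated methods, whereas accelerated methods keep a second vector as long as the weights. We show that this vector can be dispensed with. For every fixed $\delta>0$, our method, **RE**versible **MO**mentum (**REMO**), stores $\delta d$ plus polylogarithmically many numbers besides the $d$ weights. It sees only module gradients and clears its state after every module update. On non-convex functions with Lipschitz gradient and Hessian, it finds an $\epsilon$-approximate second-order stationary point with $\tilde O(\epsilon^{-7/4})$ queries, which matches the best rate known with unlimited memory. On quadratics with condition number $\kappa$ it needs $\tilde O(\sqrt\kappa)$ queries, with overhead polynomial in $1/\delta$. Both results come from a linear solver that runs at the Krylov rate in less memory than one vector. The logarithmic factor in the non-convex bound has degree $O(1/\delta)$, so this is a complexity result and not yet a practical optimizer.

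## 1 Introduction

When a large model is trained, gradients and optimizer states can occupy more memory than the weights. Block-coordinate methods such as BAdam [2] and LISA [3] reduce this cost by keeping those quantities for a few layers only. MISA, due to Liu et al. [1], refines layers into modules. It activates at most a fraction $\delta$ of the parameters, selects them by importance, and clears the optimizer state at every switch.

Liu et al. give an $O(1/\sqrt{NT}+1/N)$ bound on the mean squared gradient norm after $N$ module visits of $T$ steps each. Even without noise, a bound of this kind requires order $\epsilon^{-2}$ visits to reach gradient norm $\epsilon$. With a full momentum vector, $\tilde O(\epsilon^{-7/4})$ gradients suffice when the Hessian is Lipschitz [12–14]. On quadratics the corresponding gap is between $\kappa$ and $\sqrt\kappa$. Memory efficiency therefore seems to cost a polynomial factor.

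**Motivating questions.** We ask whether that cost is necessary.

> *Q1. Can an optimizer whose state is a small fraction of the model, and is cleared after each update, attain accelerated rates?*

No momentum survives between updates, so any speedup must come from better update directions. A Newton direction would do, but it is as long as the weights.

> *Q2. Can one module of a Newton direction be computed at the Krylov rate, with no room to store the direction?*

Applying only one module of such a direction can increase the loss sharply.

> *Q3. Which module should be updated, and in what sense does the update make progress?*

**Main contributions.**

- **C1. Acceleration with a small state.** REMO attains $\tilde O(\epsilon^{-7/4})$ in the non-convex case and $\tilde O(\sqrt\kappa)$ on quadratics, for every fixed $\delta$ (Theorems 1 and 2). No sparsity, low rank or weak coupling between modules is assumed. This answers **Question 1**.
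- **C2. A linear solver in less than one vector.** In a random basis, block elimination splits a system into $k$ nested systems of dimension $O(d/k)$ whose condition numbers multiply to about $\kappa$. Undamped momentum is reversible, so all $k$ levels can share one buffer (Propositions 1 and 2). This answers **Question 2**.
- **C3. An importance score with a guarantee.** Updating the module on which a cubic-regularized Newton step is largest always decreases an envelope of the loss (Lemma 3). This answers **Question 3**.

| Method | State | Non-convex, Lipschitz Hessian | Quadratics |
|---|---|---|---|
| Block gradient descent [6] | $O(\delta d)$ | $\epsilon^{-2}$ | $\kappa$ |
| Accelerated methods [6, 12–14] | at least $d$ | $\epsilon^{-7/4}$ | $\sqrt\kappa$ |
| **REMO** | $\delta d$ | $\epsilon^{-7/4}$ | $\sqrt\kappa$ |

*Table 1: Numbers of exact gradient queries for fixed $\delta$, omitting polylogarithmic terms and factors.*

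## 2 Related Work

**Memory-efficient optimization.** Block methods [1–3] and low-rank projection methods such as GaLore [4] confine the state to a subspace. To our knowledge, their published guarantees are unaccelerated. Marsden et al. [5] prove that limited memory forces a polynomial slowdown in high-accuracy nonsmooth convex optimization. Our results concern smooth problems and memory below one extra vector.

**Acceleration of block methods.** Accelerated coordinate and subspace methods [6, 7] read a small part of the gradient but maintain a full auxiliary vector. Successive over-relaxation works in place, but its square-root speedup is established for structured systems, such as consistently ordered ones [8]. Chebyshev and silver stepsizes [9, 10] avoid momentum. However, they apply a whole gradient evaluated at one point, which under module queries takes a buffer of length $d$. Fusing the update into a single backward pass [11] avoids that buffer by using a stronger oracle than ours.

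**Non-convex acceleration.** The rate $\tilde O(\epsilon^{-7/4})$ is due to Agarwal et al. [12] and Carmon et al. [13]; see also [14]. Zhou [15] proved an $\Omega(\epsilon^{-7/4})$ lower bound for deterministic first-order methods with unlimited memory. Like [12], we reduce cubic regularization [16, 17] to linear systems. We treat its hard case in the manner of Moré and Sorensen [18].

**Small-space computation.** Computing on occupied registers and then restoring them is the idea behind catalytic computation [19, 20]. Cook and Mertz [21] share such registers between the levels of a recursion, and we borrow that device. Cook et al. [22] give in-place linear algebra over finite fields using a separate large catalytic tape, and Liu, Nguyen and Yang [23] solve linear systems in linear space. Neither addresses the $\sqrt\kappa$ rate. Maclaurin et al. [24] reverse momentum dynamics to save memory when computing hypergradients. That a random rotation makes a factorization rank-revealing goes back to Demmel, Dumitriu and Holtz [25].

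## 3 Reversible Momentum

### 3.1 Problem Formulation

We minimize $f:\mathbb R^d\to\mathbb R$ starting from $\theta^0$.

**Assumption 1.** The gradient of $f$ is $L$-Lipschitz, its Hessian is $\rho$-Lipschitz, and $f(\theta^0)-\inf f\le\Delta$. These bounds are known.

Fix $\delta\in(0,1/2]$. Split $\theta=(\theta_1,\dots,\theta_B)$ into $B\le2\delta^{-2}$ modules of at most $q=\lceil\delta^2d\rceil$ coordinates. A *query* names $b$ and returns $\nabla_bf(\theta)$ at the weights currently stored. Gradients of larger modules, of size up to $\delta d$, can be used by truncating them.

The *state* consists of all stored real numbers other than $\theta$, including gradient buffers and random seeds. Vectors are handled only through linear maps and inner products, so several coordinates are never packed into the digits of one number. We count queries and state, not arithmetic operations. We prove state bounds of the form $O(\delta d)$, and rescaling $\delta$ turns them into $\delta d$. The letters $C$ and $c$ denote large and small absolute constants.

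For a symmetric matrix $A$, a *$\zeta$-accurate block product* is a deterministic procedure that returns $A_{bb'}v$ with error at most $\zeta L\|v\|$. For $A=\nabla^2f(\theta)$ it costs two queries. We move module $b'$ a distance $\zeta L/\rho$ along $v$, form the difference quotient of $\nabla_bf$, and restore the module from a saved copy.

A vector is *implicit* if we keep only a short record from which any one of its modules can be recomputed.

### 3.2 Splitting the Condition Number

Consider $Ax=g$ with $\mu I\preceq A\preceq LI$ and $\kappa=L/\mu\ge2$. Pad $A$ with a block $LI$ so that its size $n<2d$ is a power of two. For a random orthogonal matrix $Q$, put

$$\tilde A=Q^\top AQ,\qquad N=\begin{pmatrix}\tilde A&\mu Q^\top\\ \mu Q&\mu I\end{pmatrix}.$$

Write $N/m$ for the Schur complement left after eliminating the first $m$ indices. Then $N/n=\mu I-\mu^2A^{-1}\succeq0$. Hence $N\succeq0$, and products with $N/n$ give products with $A^{-1}$.

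We eliminate in $k$ stages. Let

$$h=\lceil\log_2\kappa\rceil,\qquad w=\lfloor n/(4kh)\rfloor,\qquad \gamma=w^2/(288n^2).$$

A *plan* consists of cuts $0=m_0<\dots<m_k=n$ and scales $L=\tau_0\ge\dots\ge\tau_k=\mu$. For $0<j<k$ we require

$$m_j\in\{\lfloor jn/k\rfloor+(2i-1)w:1\le i\le h\},\qquad \tau_j\in\{2^i\mu:0\le i\le h\}.$$

There are at most $(h+1)^{2k}$ plans. When $w\ge1$, each index set $\pi_j=\{m_{j-1}+1,\dots,m_j\}$ has at most $2n/k$ elements. Define

$$X_j=\frac{\gamma}{8\tau_j}\,(N/m_j),\qquad Y_j=(X_{j-1})_{\pi_j\pi_j},\qquad \kappa_j=\frac{8\tau_{j-1}}{\gamma^2\tau_j}.$$

For every plan,

$$\prod_{j=1}^k\kappa_j=(8/\gamma^2)^k\kappa,\qquad X_k=\frac\gamma8(I-\mu A^{-1}).\tag{1}$$

Call a plan *correct* if $0\preceq X_j\preceq I$ and $Y_j\succeq I/\kappa_j$ for all $j$.

**Proposition 1.** *Let $p\in(0,1/2)$ and suppose $w^2\ge128\,n\log(6kn/p)$. There is a distribution of $Q$, independent of $A$, under which a correct plan exists with probability at least $1-p$. The matrix $Q$ can be described, and each of its entries computed, in space $\operatorname{poly}(kh\log(n/p))$.*

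### 3.3 Sharing One Momentum Buffer

A product with $X_j$ requires a solve with $Y_j$, which momentum performs using about $\sqrt{\kappa_j}$ products with $X_{j-1}$. By (1), the nested cost is about $\sqrt\kappa$. However, $k$ separate momentum buffers of length $d/k$ would again occupy $d$ numbers.

We therefore give all levels the same pair of vectors $(a,z)$, called the *tape*. A level starts from whatever its callers left there. It runs momentum without damping, so the iterates oscillate around the solution and their weighted average converges to it. It then runs the same steps backwards, which returns the tape to its callers.

A *piece* is a set of at most $q$ indices. The routine $\mathcal R_j(\mathcal I,\mathcal J,v)$ approximates $(X_j)_{\mathcal I\mathcal J}v$ for pieces $\mathcal I,\mathcal J$. The routine $\mathcal R_0$ does this directly, using entries of $Q$ and at most $B^2$ block products with $A$.

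For $j\ge1$ and an integer $t$, put $n_j=\lceil4\sqrt{\kappa_j}\rceil$ and $D=t(n_j-1)$. Let $(\omega_0,\dots,\omega_D)$ be the distribution of a sum of $t$ independent uniform variables on $\{0,\dots,n_j-1\}$. Each $\omega_i$ can be computed with $O(t)$ counters.

**Algorithm 1: $\mathcal R_j(\mathcal I,\mathcal J,v)$.** Write $X=X_{j-1}$, $\pi=\pi_j$ and $Y=Y_j$. Use the first $|\pi|$ entries of $a$ and $z$.

1. For $\iota=1$ and then $\iota=0$:
   - Set $y_\iota\gets\omega_0X_{\mathcal I\pi}a$.
   - *Forward.* For $i=1,\dots,D$: $\ z\gets z+\iota X_{\pi\mathcal J}v-Ya$; $\ a\gets a+z$; $\ y_\iota\gets y_\iota+\omega_iX_{\mathcal I\pi}a$.
   - *Backward.* Repeat $D$ times: $\ a\gets a-z$; $\ z\gets z-\iota X_{\pi\mathcal J}v+Ya$.
2. Return $(\tau_{j-1}/\tau_j)\,(X_{\mathcal I\mathcal J}v-y_1+y_0)$.

Every product with a part of $X$ is done one pair of pieces at a time. The input piece is copied to a private buffer, $\mathcal R_{j-1}$ is called, and its answer is added to the destination after it returns.

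**Proposition 2 (Linear solver).** *Let $k\ge2$, let $\nu,p\in(0,1/2)$, and put $\ell=\log(2d\kappa/(\delta\nu p))$. For a suitable $t=O(\ell+k\log(k\ell/\delta))$, suppose we have $2^{-Ct}$-accurate block products with a symmetric matrix $A$ and can read modules of $g$. There is a procedure that produces an implicit vector $\tilde x$ with the following properties.*

1. *If $\mu I\preceq A\preceq LI$, then $\|\tilde x-A^{-1}g\|\le\nu\|A^{-1}g\|$ with probability at least $1-p$.*
2. *Producing the record, or recomputing one module of $\tilde x$, takes $\sqrt\kappa\,(k\ell/\delta)^{O(k)}$ block products and $(k\ell/\delta)^{O(k)}$ reads of $g$.*
3. *The record has size $\operatorname{poly}(k\ell/\delta)$. The procedure uses a tape of at most $8d/k$ numbers and $O(kq)+\operatorname{poly}(k\ell/\delta)$ other numbers.*
4. *If the block products are exact, the tape may hold arbitrary data, and it is restored exactly.*

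### 3.4 The REMO Method

Let $p\in(0,1/2)$ and $0<\epsilon\le\min\{L^2/\rho,\ \Delta^{2/3}\rho^{1/3}\}$. For the non-convex problem, set

$$\ell=\log\frac{2dL\Delta}{\delta p\epsilon^2},\qquad M=400B\rho,\qquad r_0=\frac{\sqrt{\epsilon/\rho}}{CB\ell},\qquad r_1=(\Delta/\rho)^{1/3}\ge r_0.\tag{2}$$

With $g$ and $H$ the gradient and Hessian at $\theta$, consider the cubic model

$$\Psi(s)=\langle g,s\rangle+\tfrac12s^\top Hs+\tfrac M3\|s\|^3.$$

Let $s^*$ be a global minimizer, $r=\|s^*\|$ and $\bar r=\max\{r,r_0\}$.

**Proposition 3.** *Suppose $\|H\|\le L$ and $r\le r_1$. With any prescribed failure probability $e^{-O(\ell)}$, one can produce an implicit vector $s$ such that*

$$\Psi(s)\le\Psi(s^*)+\rho\bar r^3.\tag{3}$$

*Producing $s$ and recomputing its modules takes $\operatorname{poly}(\ell/\delta)$ uses of Proposition 2. Each use has $\log(1/\nu)=O(\ell)$ and condition number at most $\operatorname{poly}(\ell/\delta)\,L/\sqrt{\rho\epsilon}$.*

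**Algorithm 2: REMO.** Use $k=\lceil1/\delta\rceil$.

1. Repeat:
   - Produce $s$ by Proposition 3. If $\|s\|\le2r_0$, go to step 2.
   - Choose $b$ maximizing $\|s_b\|$. ▷ *Importance score*
   - Set $\theta_b\gets\theta_b+s_b$. ▷ *Update one module*
   - Clear the state.
2. Let $\lambda=3Mr_0$, $\alpha=\lambda/(BL^2)$ and $S=\lceil c/(\alpha\lambda)\rceil$. Make $S$ cyclic sweeps of $\theta_b\gets\theta_b-\alpha\nabla_bf(\theta)$.

### 3.5 Memory Analysis

The tape takes $8d/k=O(\delta d)$ numbers. The private buffers take $O(kq)=O(\delta d+1/\delta)$. Seeds, plans and counters take $\operatorname{poly}(\ell/\delta)$. Between updates the weights are frozen, apart from the one module being probed.

**Remark 1 (Precision).** The solver does not trade fewer numbers for longer ones. For a correct plan and a unit input, Lemma 2 shows that its vectors have norm $2^{O(t)}$ and that it tolerates an error of $2^{-O(t)}$ in every step. The coefficient of $\ell$ in $t$ does not depend on $\delta$.

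## 4 Convergence Analysis

**Limitations in existing analysis.** Analyses of block descent credit each visit with a decrease of order $\|\nabla_bf\|^2/L$, which leads to $\epsilon^{-2}$. Analyses of momentum use a potential containing a full velocity vector, which is unavailable here.

**New challenges.** A single module of a Newton step may raise $f$ by order $L\|s\|^2$, far more than the whole step is guaranteed to gain. The remaining modules of that step cannot simply be applied afterwards, because the point that defined them has been overwritten.

**Analysis highlights.** We track the envelope

$$\Phi(\theta)=\inf_s\Big\{f(\theta+s)+\tfrac M3\|s\|^3\Big\}.$$

A module update moves $\theta$ closer to the good point $\theta+s$. This lowers $\Phi$ even though $\theta+s$ is never stored. The final sweeps turn proximity to a stationary point of the model into a small gradient.

**Main results.** Proofs are in Appendix B.

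**Theorem 1 (Non-convex objectives).** *Under Assumption 1 and with the parameters (2), REMO uses a state of $\delta d+\operatorname{poly}(\ell/\delta)$ numbers. With probability at least $1-p$, it stops after at most*

$$\Big(\frac\ell\delta\Big)^{O(1/\delta)}\left(\frac{\Delta L^{1/2}\rho^{1/4}}{\epsilon^{7/4}}+\frac{L^2}{\rho\epsilon}\right)$$

*queries, at weights satisfying $\|\nabla f(\theta)\|\le\epsilon$ and $\nabla^2f(\theta)\succeq-\sqrt{\rho\epsilon}\,I$.*

**Remark 2.** For fixed $\delta$, the leading term agrees up to logarithms with the upper bounds of [12–14] and the deterministic lower bound of [15], in all of $\Delta,L,\rho,\epsilon$. The fraction $\delta$ may also tend to zero. If $d\le\epsilon^{-O(1)}$ and the other parameters are fixed, then $\delta=\log^{-1/2}(1/\epsilon)$ gives $\epsilon^{-7/4-o(1)}$ queries.

**Theorem 2 (Strongly convex objectives).** *Let $f$ satisfy Assumption 1 and be $\mu$-strongly convex, with $\mu$ known, $\kappa=L/\mu\ge2$ and minimizer $\theta^*$. Let $\nu,p\in(0,1/2)$ and $\ell=\log(2d\kappa/(\delta\nu p))$. With a state of $\delta d+\operatorname{poly}(\ell/\delta)$ numbers, one can reach $\|\theta-\theta^*\|\le\nu\|\theta^0-\theta^*\|$ with probability at least $1-p$, using:*

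- *(a) $\sqrt\kappa\,\operatorname{poly}(\ell/\delta)$ queries if $f$ is quadratic, where the polynomial has absolute degree;*
- *(b) $\sqrt\kappa\,(\ell/\delta)^{O(1/\delta)}$ queries if $\|\theta^0-\theta^*\|\le c\delta\mu/\rho$.*

In (a), the weights themselves serve as the tape. In (b), Theorem 1 reaches the required ball from any start, at a cost independent of $\nu$.

**Corollary 1 (Stochastic gradients).** *In the setting of Theorem 1, let $f=\mathbb E_\xi F(\cdot;\xi)$. Suppose every $F(\cdot;\xi)$ has $L$-Lipschitz gradient and $\rho$-Lipschitz Hessian, $\|\nabla F-\nabla f\|\le\sigma$, and the oracle can replay a minibatch. Then the guarantees of Theorem 1 hold with*

$$\Big(\frac\ell\delta\Big)^{O(1/\delta)}\left(\frac{\Delta\rho^{1/2}\sigma^2}{\epsilon^{7/2}}+\frac{\Delta L^{5/2}}{\rho^{3/4}\epsilon^{11/4}}+\frac{L^2}{\rho\epsilon}\Big(1+\frac{\sigma^2}{\epsilon^2}\Big)\right)$$

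*stochastic module gradients.*

This is the $\tilde O(\epsilon^{-7/2})$ rate of stochastic cubic regularization [26]. It improves on the $\epsilon^{-4}$ rate of [1], under stronger smoothness assumptions.

## 5 Conclusion and Limitation

**Conclusions.** For quadratics and for non-convex functions with Lipschitz Hessian, an arbitrarily small constant fraction of optimizer state suffices for the accelerated rates, up to polylogarithmic factors. This remains true when the state is cleared after every module update.

**Limitations.** The overhead is far too large for practical training, and we report no experiments. We do not know whether the dependence on $1/\delta$ in Theorem 1 can be made polynomial. Theorem 2(a) counts real registers, and in finite precision the weights would need the precision of the tape. We do not obtain Nesterov's rate for general smooth convex functions, or the $\epsilon^{-3}$ rate of variance-reduced methods.

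# Appendix

## A Analysis of the Linear Solver

### A.1 Proof of Proposition 1

We use two published results.

- **Gaussian singular values** [27, Theorem II.13]. For an $m'\times m$ standard Gaussian matrix with $m'\ge m$, each of the bounds $\sigma_{\min}\ge\sqrt{m'}-\sqrt m-x$ and $\sigma_{\max}\le\sqrt{m'}+\sqrt m+x$ fails with probability at most $e^{-x^2/2}$.
- **Orthogonal designs** [28, Theorem 1.1]. Let $n$ be a power of two, $u$ a positive integer and $\eta\in(0,1/2)$. There is a distribution on orthogonal $n\times n$ matrices under which every monomial of degree $2u$ in the entries has expectation within $\eta$ of its Haar expectation. A sample is an explicit circuit of size $\operatorname{poly}(u\log n)\log(1/\eta)$, generated in time polynomial in that size.

An entry of such a matrix can be computed in space polynomial in the circuit size, by summing over paths through the circuit.

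**Lemma 1.** *Suppose $w^2\ge128\,n\log(3n/p)$. Draw $Q$ from a design with $u=\lceil\gamma^{-1}\log(3n/p)\rceil$ and $\eta=n^{-3u}(p/3n)^3$. Fix a subspace $E$, with projector $P_E$, and an index set $\mathcal I$ with $|\mathcal I|+w\le\dim E$. With probability at least $1-p$, all $y$ supported on $\mathcal I$ satisfy $\|P_EQy\|^2\ge\gamma\|y\|^2$.*

*Proof.* Let $Z=(Q^\top(I-P_E)Q)_{\mathcal I\mathcal I}$, so that $0\preceq Z\preceq I$. We must show $\|Z\|\le1-\gamma$.

First let $Q$ be Haar distributed. Its columns in $\mathcal I$ span a space distributed as the range of an $n\times|\mathcal I|$ Gaussian matrix $G$. We have $\sqrt{\dim E}-\sqrt{|\mathcal I|}\ge w/(2\sqrt n)$. Taking $x=w/(4\sqrt n)$ gives

$$\sigma_{\min}(P_EG)/\sigma_{\max}(G)\ge w/(12n)=\sqrt{2\gamma},$$

except with probability $2e^{-w^2/(32n)}$. On this event $\|Z\|\le1-2\gamma$.

The polynomial $\operatorname{tr}Z^u$ is a sum of at most $n^{3u}$ monomials of degree $2u$, with coefficients of modulus at most one. Under the design, Markov's inequality therefore gives

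$$\Pr(\|Z\|>1-\gamma)\le(1-\gamma)^{-u}\Big[n(1-2\gamma)^u+2ne^{-w^2/(32n)}+n^{3u}\eta\Big].$$

The first term contributes at most $n(1-\gamma)^u\le p/3$. Since $(1-\gamma)^{-u}\le(3n/p)^2$, each of the others also contributes at most $p/3$. ∎

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $A$, and fix $0<j<k$. Over the $h$ allowed values of $m_j$, the ratios $\lambda_{m_j-w}/\lambda_{m_j+w}$ have a telescoping product of at most $\kappa\le2^h$. Choose $m_j$ with ratio at most $2$. Choose $\tau_j$ with $\tau_j\le\lambda_{m_j+w}<2\tau_j$. These scales are nonincreasing, and $\lambda_{m_j-w}\le4\tau_j$.

Apply Lemma 1 twice for each $j$, with failure probability $p/(2k)$.

- Take $\mathcal I=\{1,\dots,m_j\}$, and let $E$ be spanned by the top $m_j+w$ eigenvectors. Then the leading $m_j\times m_j$ block of $\tilde A$ is at least $\gamma\tau_jI$.
- Take the complementary index set, and let $E$ be spanned by the eigenvectors of index greater than $m_j-w$. Then the trailing block of $\tilde A^{-1}$ is at least $\gamma I/(4\tau_j)$. Its inverse is $\tilde A/m_j$, so $\tilde A/m_j\preceq(4\tau_j/\gamma)I$.

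The first bound is trivial for $j=k$, and the second is trivial for $j=0$ and $j=k$.

Since $N\succeq0$, we have $N\preceq2\operatorname{diag}(\tilde A,\mu I)$. Schur complements preserve this order, so $0\preceq N/m_j\preceq(8\tau_j/\gamma)I$. Thus $0\preceq X_j\preceq I$.

The $\pi_j$ block of $N/m_{j-1}$ is a Schur complement of the leading $m_j\times m_j$ block of $\tilde A$. It is therefore at least $\gamma\tau_jI$, which gives $Y_j\succeq I/\kappa_j$. Finally, $1/\gamma=O(k^2h^2)$, which gives the space bound. ∎

### A.2 One Level of the Recursion

Let $P=O(\delta^{-2})$ bound the number of pieces into which any $\pi_j$ is divided. Call $\mathcal R_j$ *$(W,e)$-accurate* if the following holds whenever its input and the tape have norm at most $W$: its output has error at most $e$, and on return the tape has changed by at most $e$.

**Lemma 2.** *For every plan, $\mathcal R_j$ makes $O(P^2t\sqrt{\kappa_j})$ calls to $\mathcal R_{j-1}$. Suppose the plan is correct, $e\le W$ and $2^t\ge C\kappa_j^3W/e$. Put*

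$$W'=CP^2\kappa_j^2W,\qquad e'=\frac{e}{CP^4t\kappa_j^2}.$$

*If $\mathcal R_{j-1}$ is $(W',e')$-accurate, then $\mathcal R_j$ is $(W,e)$-accurate. This remains true if each step suffers a further error of norm $e'$.*

*Proof.* There are $4D\le16t\sqrt{\kappa_j}$ forward and backward steps, and each makes $O(P^2)$ calls.

*Exact products with $X$.* The forward step is an affine map with fixed point $(\iota Y^{-1}X_{\pi\mathcal J}v,0)$. This point has norm at most $\kappa_jW$. On an eigenvector of $Y$ with eigenvalue $y\in[1/\kappa_j,1]$, the linear part of the step is

$$T=\begin{pmatrix}1-y&1\\-y&1\end{pmatrix}.$$

Direct substitution shows that $T$ preserves the form $ya^2-yaz+z^2$. This form lies between $\frac12$ and $\frac32$ times $ya^2+z^2$. In the associated inner product, $T$ is a rotation through an angle $\vartheta$ with $2\sin(\vartheta/2)=\sqrt y$. By the definition of the weights,

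$$\Big|\sum_i\omega_i\exp(\sqrt{-1}\,i\vartheta)\Big|=\Big|\frac{\sin(n_j\vartheta/2)}{n_j\sin(\vartheta/2)}\Big|^t\le2^{-t}.$$

Returning to Euclidean norms, we obtain

$$\|T^i\|\le\sqrt{3\kappa_j}\quad(i\in\mathbb Z),\qquad\Big\|\sum_i\omega_iT^i\Big\|\le\sqrt{3\kappa_j}\,2^{-t}.\tag{4}$$

Hence the tape has norm $O(\kappa_j^{3/2}W)$ between steps, and $O(P^2\kappa_j^{3/2}W)$ during a step. The backward steps invert the forward steps, so both runs start from the same tape. Their difference is the run with $\iota=1$ started from zero. By (4),

$$\|y_1-y_0-X_{\mathcal I\pi}Y^{-1}X_{\pi\mathcal J}v\|\le\sqrt3\,\kappa_j^{3/2}2^{-t}W.$$

Eliminating indices in stages gives the same Schur complement as eliminating them together, so

$$(X_j)_{\mathcal I\mathcal J}=\frac{\tau_{j-1}}{\tau_j}\big(X_{\mathcal I\mathcal J}-X_{\mathcal I\pi}Y^{-1}X_{\pi\mathcal J}\big).$$

Since $\tau_{j-1}/\tau_j\le\kappa_j$, the output error is at most $e/2$.

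*Inexact products.* Suppose every call so far had input and tape of norm at most $W'$. Within one step, the calls disturb the tape by $O(P^2e')$ in total. Every piece read in that step, and hence every answer, is then wrong by $O(P^2e')$. Summing the answers shows that the step equals the exact affine step plus an error of $O(P^4e')$.

Later steps multiply this error by an integer power of $T$, and they leave errors on unused tape entries unchanged. By (4), the tape stays within

$$O(D\sqrt{\kappa_j}\,P^4e')=O(P^4t\kappa_je')\le e$$

of the exact run between steps. By induction on the calls, all inputs and tapes therefore have norm at most $W'$. The weights $\omega_i$ sum to one, so the output changes by $O(P^4t\kappa_j^2e')\le e/2$. ∎

### A.3 Proof of Proposition 2

If the hypothesis of Proposition 1 fails, then $d\le\operatorname{poly}(k\ell)$. In that case run the argument below with one level, $Q=I$ and $\gamma=1$. The only plan is then correct, and its tape fits in the polynomial part of the state. Otherwise, draw $Q$ as in Proposition 1.

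*Accuracy for a correct plan.* Put $W_k=1$ and $e_k=\gamma\nu/(32B\kappa^2)$. Define $(W_{j-1},e_{j-1})$ from $(W_j,e_j)$ as in Lemma 2. By (1), the logarithms of $W_0$, $1/e_0$ and every $\kappa_j$ are $O(\ell+k\log(Pt/\gamma))$. Some $t=O(\ell+k\log(k\ell/\delta))$ thus satisfies the hypothesis of Lemma 2 at every level.

On inputs of norm at most $W_0$, the error of $\mathcal R_0$ is at most $B^2\zeta W_0$, which is at most $e_0$ for $\zeta=2^{-Ct}$. Hence $\mathcal R_k$ is $(1,e_k)$-accurate.

Index the border of $N$ by modules. For any plan, define a candidate $x'$ by

$$x'_b=\frac1\mu\Big(g_b-\frac8\gamma\sum_{b':\,g_{b'}\ne0}\|g_{b'}\|\,\mathcal R_k\big(b,b',g_{b'}/\|g_{b'}\|\big)\Big).$$

Each call starts from a zero tape, so recomputation is deterministic. Let $x=A^{-1}g$. For a correct plan, (1) gives

$$\|x'-x\|\le\frac{8Be_k}{\gamma\mu}\|g\|\le\frac{\nu}{4\kappa}\|x\|.$$

*Choosing a plan.* For each plan, compute the residual norm $\|Ax'-g\|$ module by module. The computed value has error at most $B\zeta L\|x'\|\le\mu\nu\|x'\|/8$. Let $\tilde x$ be the candidate with the smallest computed residual. Its record consists of its plan and the description of $Q$. Comparing it with the candidate $x'$ of a correct plan gives

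$$\mu\|\tilde x-x\|\le L\|x'-x\|+\frac{\mu\nu}8\big(\|\tilde x\|+\|x'\|\big).$$

This implies $\|\tilde x-x\|\le\nu\|x\|$ and proves claim 1.

*Cost and state.* For every plan, by (1), the number of block products in one call to $\mathcal R_k$ is at most

$$B^2\prod_{j=1}^k\big(CP^2t\sqrt{\kappa_j}\big)=\sqrt\kappa\,(k\ell/\delta)^{O(k)}.$$

There are $(h+1)^{2k}\operatorname{poly}(B)$ such calls, and $g$ is read only between them. The tape has at most $4n/k<8d/k$ entries. Each level holds $O(1)$ pieces and $O(t)$ scalars. This proves claims 2 and 3.

*An occupied tape.* Suppose the block products are exact. We claim that for every plan, correct or not, $\mathcal R_j$ restores the tape and returns a linear function of $v$ that does not depend on the tape.

This holds for $j=0$. If it holds for $j-1$, the backward steps invert the forward steps exactly. Moreover, $y_\iota$ is a linear function of the initial tape and $\iota v$, so the tape cancels in $y_1-y_0$. The claim follows by induction. Thus the tape need not be zeroed, which proves claim 4. ∎

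## B Analysis of REMO

### B.1 Proof of Proposition 3

A global minimizer of the cubic model satisfies the following conditions [17, Theorem 3.1]:

$$(H+MrI)s^*=-g,\qquad H+MrI\succeq0.\tag{5}$$

For $R\ge0$, let $\psi_R(x)=\frac M6(x-R)^2(R+2x)$. If $(H+MRI)u=-g$, then expansion shows that $\Psi(s)$ differs by a constant from

$$E_R(s)=\tfrac12(s-u)^\top(H+MRI)(s-u)+\psi_R(\|s\|).$$

For $R\ge r$, the function $E_R$ is nonnegative. Using this fact, and also the special case $R=r$, $u=s^*$, we get

$$\psi_r(\|s\|)\le\Psi(s)-\Psi(s^*)\le E_R(s)\qquad(R\ge r).\tag{6}$$

*Candidates.* Choose $K=O(\log2d)$ with $4(K+1)^2d\le4^K$, and let $\chi=c/(BK)$. Let $R$ range over the numbers $\chi r_0(1+\chi^2)^i\le2r_1$ with $i\ge0$. For each $R$, put $A=H+MRI$, $\eta=\chi MR$ and

$$\varphi(x)=\prod_{i=1}^K\frac{i\eta}{x+i\eta}=\sum_{i=1}^K(-1)^{i-1}\binom Ki\frac{i\eta}{x+i\eta}.$$

Draw $O(\ell)$ independent vectors $y\in\{\pm1\}^d$, each with four-wise independent entries and an $O(\log2d)$-bit seed. The candidates are

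$$u+\beta R\,\frac v{\|v\|},\qquad u=-A^{-1}g,\quad v=\varphi(A)y,\quad\beta\in[0,2]\cap\chi\mathbb Z.$$

They are computed by applying Proposition 2 to the matrices $A+i\eta I$, $0\le i\le K$, with claimed spectral bounds $\chi^2MR/2$ and $L+2MR$. The ratio of these bounds is at most $\operatorname{poly}(\ell/\delta)L/\sqrt{\rho\epsilon}$. If the claimed bounds are false, the solver still returns some vector at the same cost.

*One candidate is good.* Let $r'=\max\{r,\chi r_0\}$, and take a grid point with $(1+\chi^2)r'\le R\le(1+\chi^2)^2r'$. Then $R\le2\bar r$. By (5), $A\succeq M(R-r)I\succeq(\chi^2MR/2)I$, so the claimed bounds hold. Also,

$$u=\big(I-M(R-r)A^{-1}\big)s^*,\qquad\text{so}\quad\|u\|\le r.\tag{7}$$

There are three cases.

1. Suppose $r\le\chi r_0$. Then $E_R(u)\le MR^3/6=O(\chi M\bar r^3)$.

2. Suppose $r>\chi r_0$ and $A\succeq\eta I$. Then $R-r\le3\chi^2R$, and (7) gives $\|u-s^*\|\le3\chi r$. Hence $R-\|u\|\le6\chi R$ and $E_R(u)=O(\chi M\bar r^3)$.

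3. Suppose $A$ has a unit eigenvector $x$ with eigenvalue below $\eta$. Since $\mathbb E\langle y,x\rangle^2=1$ and $\mathbb E\langle y,x\rangle^4\le3$, the Paley–Zygmund inequality gives $\langle y,x\rangle^2\ge1/2$ with probability at least $1/12$. With the required probability, one of the sampled vectors has this property.

   On $[0,\eta]$ we have $\varphi\ge1/(K+1)$, so $\|v\|^2\ge1/(2(K+1)^2)$. For $\lambda\ge K\eta$ we have $\lambda\varphi(\lambda)^2\le2\eta4^{-K}$. Therefore
   $$v^\top Av\le K\eta\|v\|^2+2\eta4^{-K}d\le(K+1)\eta\|v\|^2.$$
   Since $\|u\|\le R\le\|u+2Rv/\|v\|\|$, some grid value of $\beta$ gives a candidate $s$ with $|\|s\|-R|\le\chi R$. For this candidate, $E_R(s)=O(K\chi M\bar r^3)$.

*Errors and selection.* With solver accuracy $\nu$, the computed version of the good candidate differs from it by $O(K2^K\sqrt d\,\nu R)$. By (5), $\|g\|\le(L+MR)R$, so $\Psi$ is $O((L+MR)R)$-Lipschitz on the ball of radius $4R$. Some $\nu=e^{-O(\ell)}$ therefore makes the change in $\Psi$ at most $\chi M\bar r^3$.

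Discard candidates that are undefined or have norm above $8r_1$. Evaluate $\Psi$ on the others, module by module, using $e^{-O(\ell)}$-accurate block products so that the error is at most $\chi Mr_0^3$. Keep the best one. By (6), its excess over $\Psi(s^*)$ is $O(K\chi M\bar r^3)$, which is at most $\rho\bar r^3$ when $c$ is small. There are $\operatorname{poly}(\ell/\delta)$ candidates, and they are processed one at a time. ∎

### B.2 Proof of Theorem 1

To cover Corollary 1 as well, we allow any $g$ and symmetric $H$ satisfying

$$\|g-\nabla f(\theta)\|\le\rho r_0^2/4,\qquad\|H-\nabla^2f(\theta)\|\le\rho r_0/2,\qquad\|H\|\le L.\tag{8}$$

Taylor's theorem then gives, for all $s'$,

$$\Big|f(\theta+s')+\tfrac M3\|s'\|^3-f(\theta)-\Psi(s')\Big|\le\rho\max\{\|s'\|,r_0\}^3.\tag{9}$$

**Lemma 3 (One module update).** *If $\Phi(\theta)-\inf f\le\Delta$, then $r\le r_1$. Suppose $s$ satisfies (3). If $\|s\|\le2r_0$, then $r\le3r_0$. Otherwise, the updated weights $\theta^+$ satisfy $\Phi(\theta^+)\le\Phi(\theta)-\rho r_0^3$.*

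*Proof.* If $\|s'\|>2\bar r$, then (6) gives $\Psi(s')-\Psi(s^*)\ge M\|s'\|^3/12\ge\rho\|s'\|^3$. For all other $s'$, the error in (9) is at most $8\rho\bar r^3$. Hence

$$\Phi(\theta)\ge f(\theta)+\Psi(s^*)-8\rho\bar r^3.\tag{10}$$

If $r\ge r_0$, then (9) and (10) give

$$\inf f\le f(\theta+s^*)\le\Phi(\theta)-(M/3-9\rho)r^3.$$

Thus $\rho r^3\le\Delta$, which proves the first claim.

By (3) and (6), $\frac M6|\|s\|-r|^3\le\rho\bar r^3$, so $|\|s\|-r|\le\bar r/4$. If $\|s\|\le2r_0$, this gives $r\le3r_0$. If $\|s\|>2r_0$, it gives $\bar r=r\le\frac43\|s\|$.

In the latter case, the choice of $b$ ensures $\|\theta+s-\theta^+\|^2\le(1-1/B)\|s\|^2$. Using (9), then (3) and (10),

$$\begin{aligned}
\Phi(\theta^+)&\le f(\theta+s)+\tfrac M3\big(1-\tfrac1B\big)\|s\|^3\\
&\le f(\theta)+\Psi(s)+\rho\|s\|^3-\tfrac M{3B}\|s\|^3\\
&\le\Phi(\theta)+9\rho r^3+\rho\|s\|^3-\tfrac{400}3\rho\|s\|^3\\
&\le\Phi(\theta)-100\rho\|s\|^3.\qquad∎
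\end{aligned}$$

**Lemma 4 (Final sweeps).** *If $r\le3r_0$, then step 2 of Algorithm 2 ends at a point $x$ with $\|\nabla f(x)\|\le\epsilon$ and $\nabla^2f(x)\succeq-\sqrt{\rho\epsilon}\,I$. This holds even if each module gradient in the sweeps has error $\rho r_0^2$.*

*Proof.* Taking $C$ large in (2) makes $\lambda/L$ smaller than any given constant. Let $A=H+\lambda I$. By (5), $0\preceq\alpha A\preceq I$.

Write $x=\theta+s^*+z$, where $\theta$ is the point at which the sweeps begin. For $\|z\|\le7r_0$, Taylor's theorem, (8) and (5) give

$$\nabla f(x)=Hz-Mrs^*+O(\rho r_0^2)=Az+O(\lambda r_0).\tag{11}$$

In particular, $\|\nabla f(x)\|=O(Lr_0)$ in this region.

Consider a sweep starting with $\|z\|\le6r_0$. Its $B$ moves are mutually orthogonal, so its displacement never exceeds

$$O(\sqrt B\,\alpha Lr_0)=O\big(\lambda r_0/(\sqrt B\,L)\big)\le r_0.$$

It therefore stays in the region where (11) holds. Each module gradient that it uses differs by $O(\lambda r_0/\sqrt B)$ from the true value at the start of the sweep. Successive sweeps thus satisfy

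$$z_{i+1}=(I-\alpha A)z_i+\alpha e_i,\qquad\|e_i\|\le C'\lambda r_0,$$

with $C'$ an absolute constant.

Take $c=1/C'$ in the definition of $S$, so that $\alpha S\le2/(C'\lambda)$. Since $\|z_0\|\le3r_0$, induction gives $\|z_i\|\le5r_0$ for all $i\le S$. The bound $\|\alpha A(I-\alpha A)^i\|\le1/(i+1)$ yields

$$\|Az_S\|\le\frac{3r_0}{\alpha S}+C'\lambda r_0\sum_{i=1}^S\frac1i=O(\lambda r_0\log2S).$$

Here $\lambda r_0=1200\,\epsilon/(C^2B\ell^2)$ and $\log2S=O(\ell+\log C)$. For large $C$, (11) gives $\|\nabla f(x)\|\le\epsilon$. Finally, $\|x-\theta\|\le10r_0$, so

$$\nabla^2f(x)\succeq-(\lambda+11\rho r_0)I\succeq-\sqrt{\rho\epsilon}\,I.\qquad∎$$

We now prove the theorem. Since $\inf f\le\Phi\le f$, Lemma 3 and Proposition 3 apply inductively, with fresh randomness in each iteration. As long as no call fails, the number of iterations is at most

$$1+\Delta/(\rho r_0^3)=\operatorname{poly}(\ell/\delta)\,\Delta\rho^{1/2}\epsilon^{-3/2}.$$

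This number is $e^{O(\ell)}$, so a union bound keeps the total failure probability below $p$.

By Propositions 2 and 3, each iteration costs $(\ell/\delta)^{O(1/\delta)}(L/\sqrt{\rho\epsilon})^{1/2}$ queries. The final sweeps cost $BS=\operatorname{poly}(\ell/\delta)L^2/(\rho\epsilon)$ queries. Lemma 4 gives the stationarity guarantee, and Section 3.5 gives the state bound. ∎

### B.3 Proof of Theorem 2

At each iteration, use Proposition 2 to approximate the Newton step $u=-\nabla^2f(\theta)^{-1}\nabla f(\theta)$ with relative error $1/(16\sqrt B)$. Call the result $s$, and apply its largest module $s_b$.

Let $e=\theta^*-\theta$. Taylor's theorem gives $\|u-e\|\le\frac\rho{2\mu}\|e\|^2$. In case (b), this is at most $\|e\|/(32\sqrt B)$ for small $c$. In case (a), $u=e$. In both cases,

$$\|s-e\|\le\frac{\|e\|}{8\sqrt B},\qquad\|e_b\|\ge\frac{\|s\|}{\sqrt B}-\|s-e\|\ge\frac{3\|e\|}{4\sqrt B}.$$

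The new squared error is

$$\|e\|^2-\|e_b\|^2+\|e_b-s_b\|^2\le\Big(1-\frac1{2B}\Big)\|e\|^2.$$

The error decreases, so the hypothesis of (b) persists, and $O(B\log(1/\nu))$ iterations suffice. Divide the failure probability equally among them. Taking $k=\lceil1/\delta\rceil$ proves (b).

For (a), take $k=8$. The tape then has at most $d$ entries, and we place it on the weights. For a quadratic with Hessian $A$, adding $v$ to module $b'$ changes $\nabla_bf$ by exactly $A_{bb'}v$, whatever the weights currently hold. Block products are therefore exact, and claim 4 of Proposition 2 applies. Modules of $g$ are read only between calls to $\mathcal R_k$, when the weights have been restored. The remaining state is $O(q)+\operatorname{poly}(\ell/\delta)$, and the total cost is $\sqrt\kappa\,\operatorname{poly}(\ell/\delta)$. ∎

### B.4 Proof of Corollary 1

In each iteration, let $g$ be the gradient of one fresh minibatch and $H$ the Hessian of another. Then $\|H\|\le L$, and block products with $H$ are difference quotients on the second minibatch.

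Consider a minibatch of size $m$. By the vector Hoeffding inequality [29], its gradient error exceeds $x$ with probability at most $2e^{-mx^2/(2\sigma^2)}$. By the matrix Hoeffding inequality [30], its Hessian error exceeds $x$ with probability at most $2d\,e^{-mx^2/(32L^2)}$. Choose the two batch sizes as

$$m_g=\operatorname{poly}(\ell/\delta)\,(1+\sigma^2/\epsilon^2),\qquad m_H=\operatorname{poly}(\ell/\delta)\,L^2/(\rho\epsilon),$$

and use a fresh batch of size $m_g$ for each step of the final sweeps. With probability at least $1-p/2$, condition (8) and the error condition of Lemma 4 then hold throughout. The proof of Theorem 1 applies with the remaining failure probability $p/2$.

Each block product costs $2m_H$ stochastic module gradients. Each read of $g$ and each sweep step costs $m_g$. By claim 2 of Proposition 2, an iteration reads $g$ only $(\ell/\delta)^{O(1/\delta)}$ times. Multiplying these costs by the counts in Section B.2 gives the stated bound. ∎
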